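# Sharp thresholds for spatial weights matrix selection and model averaging in multivariate spatial autoregressive models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Miao, Fang, Zhu and Wang (2025) proved that Mallows-type selection and averaging of $K$ spatial weights matrices are asymptotically optimal. In regular problems their conditions require the smallest attainable loss to grow faster than $\sqrt n$. We determine how fast it has to grow. With sub-Gaussian errors and stable candidate models, the threshold for optimal selection and for selection consistency is $\log K$, however the misspecified candidates are fitted. If the estimators converge at some polynomial rate, the threshold for averaging is $\min\{K,\sqrt{n\log(2+K/\sqrt n)}\}$. For $K$ at most polynomial in $n$, no rule improves on these orders. For fixed $K$, all three conclusions need only two moments and a loss that tends to infinity. Without a convergence rate, averaging behaves differently from selection: for fixed $K\ge3$, the exact threshold for Mallows averaging is $\log\log n$.

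## 1. Introduction

The spatial autoregressive (SAR) model of Cliff and Ord (1973) and its multivariate version (MSAR; Yang and Lee, 2017; Zhu et al., 2020) describe interaction through a spatial weights matrix. Several such matrices are usually plausible. Zhang and Yu (2018) proposed to select or average them by a Mallows-type criterion. Yang et al. (2022) carried this approach over to matrix exponential models, and Miao et al. (2025) to the MSAR model.

Miao et al. prove optimality of selection, consistency of selection and optimality of averaging. They compare each fitted mean $\widetilde P_ky$ with a linear estimator $\overline P_ky$, obtained by replacing the estimated spatial parameter by its limit. With $\xi_n$ the smallest risk of these linear estimators, they assume

$$
n\xi_n^{-1}\max_k\|\widetilde P_k-\overline P_k\|=o_p(1). \tag{1}
$$

When the difference has the usual order $n^{-1/2}$, this forces $\xi_n/\sqrt n\to\infty$. Their consistency theorem explicitly requires the same growth from the risks of the wrong candidates. However, a stable candidate that differs from the true matrix in $h$ rows can approximate a bounded mean with squared error $O(h)$. The theory therefore leaves out networks that are nearly correct.

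More is known when the candidates are linear in the data. Li (1987), Hansen (2007), Wan et al. (2010) and Zhang (2021) studied asymptotic optimality in that setting. Tsybakov (2003) found the optimal aggregation rates for fixed vectors, and Bellec (2018) and Peng (2026) obtained them for affine estimators. MSAR fits are not affine. For nonlinear candidates, Bellec and Zhang (2021) and Barnhard (2026) analyse Stein's unbiased risk estimate under Gaussian errors and smoothness of the estimators. Baraud et al. (2014) allow arbitrary estimators by approximating them with linear spaces, at the cost of a leading constant above one.

Like Baraud et al., we use the location of the fitted values and ignore how they were computed. The structure of the MSAR mean then gives leading constant one. Our contributions are the following.

1. Selection is asymptotically optimal once the oracle loss dominates $\log K$. The estimators need no limit, rate or smoothness, and (1) is removed. The same order replaces $\sqrt n$ in the consistency theorem.
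2. For averaging we give a threshold in terms of $n$, $K$ and the convergence rate of the estimators. Under any polynomial rate it equals the one known for affine estimators.
3. Matching lower bounds hold within Gaussian SAR models with row-normalized weights. They include an example with three candidates, consistent estimators and a diverging oracle loss in which selection is optimal and averaging is not.
4. At the price of a logarithm of $n$, optimality holds with no stability condition on the candidates. We also give finite-moment versions that contain the three theorems of Miao et al.

Section 2 describes the model and the criteria. Sections 3 and 4 treat selection and averaging, Section 5 gives the lower bounds, and Section 6 concludes. The proofs are in the appendices.

## 2. Multivariate Spatial Autoregressive Model

The MSAR model is $Y=W^*YD+XB+E$. Here $Y$ is $n\times q$, $X$ is a nonrandom $n\times p$ matrix, $W^*$ is the true weights matrix, and $E$ has mean zero. Put

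$$
y=\operatorname{vec}(Y),\qquad \widetilde X=I_q\otimes X,\qquad \mu=\mathbb Ey,\qquad u=y-\mu .
$$

The upper bounds use only the decomposition $y=\mu+u$, so they also apply when the data follow no MSAR model. The dimensions $p$ and $q$ are fixed. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $|D|=\sum_{i,j}|d_{ij}|$.

Let $W_1,\dots,W_K$ be nonrandom candidates, where $K\ge2$ may depend on $n$, and let $S_k(D)=I_{nq}-D^T\otimes W_k$. The $k$th fitted mean and its loss are

$$
\widetilde\mu_k=S_k(\widehat D_k)^{-1}\widetilde X\widetilde\beta_k,\qquad L_k=\|\widetilde\mu_k-\mu\|^2 .
$$

The estimators $\widehat D_k$ and $\widetilde\beta_k$ may be any statistics for which the inverse exists. Miao et al. take $\widehat D_k$ from the least squares method of Zhu et al. (2020), and

$$
\widetilde\beta_k=(\widetilde X^T\widetilde X)^{-1}\widetilde X^TS_k(\widehat D_k)y. \tag{2}
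$$

In that case $\widetilde\mu_k=\widetilde P_ky$, where $\widetilde P_k=S_k(\widehat D_k)^{-1}PS_k(\widehat D_k)$ and $P$ projects onto the columns of $\widetilde X$.

For $w$ in the simplex $\mathcal H=\{w\in[0,1]^K:\sum_kw_k=1\}$, define

$$
\widetilde\mu(w)=\sum_kw_k\widetilde\mu_k,\qquad L(w)=\|\widetilde\mu(w)-\mu\|^2,\qquad \widehat C(w)=\|y-\widetilde\mu(w)\|^2+\sum_kw_k\pi_k .
$$

The selected model $\widehat k$ minimizes $\widehat C$ over the vertices of $\mathcal H$, and the averaging weights $\widehat w$ minimize it over $\mathcal H$. The penalties $\pi_k$ may be random. They enter our results only through

$$
\Delta=\max_k\pi_k-\min_k\pi_k .
$$

With $\widehat\Omega$ an estimator of $\operatorname{cov}(y)$, the penalty of Miao et al. is

$$
\pi_k=2\operatorname{tr}(\widetilde P_k\widehat\Omega)+2\sum_{i,j}\frac{\partial\widehat d^{\,k}_{ij}}{\partial y^T}\,\widehat\Omega\,\frac{\partial\widetilde P_k}{\partial\widehat d^{\,k}_{ij}}\,y. \tag{3}
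$$

## 3. Model Selection of Spatial Weights Matrix

Each result uses some of the following conditions. The constants $\nu\ge2$, $\sigma>0$ and $\kappa\ge1$ do not depend on $n$.

**(A1)** $(\mathbb E|a^Tu|^\nu)^{1/\nu}\le\sigma\|a\|$ for all $a\in\mathbb R^{nq}$.

**(A2)** $\mathbb E\exp(a^Tu)\le\exp(\sigma^2\|a\|^2/2)$ for all $a\in\mathbb R^{nq}$.

**(A3)** $\max_k\|W_k\|\le\kappa$ and $\mathbb P(\mathcal E)\to1$, where $\mathcal E$ is the event that, for every $k$,

$$
\widehat D_k\in\mathcal D_k=\{D:|D|\le\kappa,\ \|S_k(D)^{-1}\|\le\kappa\}.
$$

For $\nu=2$, (A1) says that $\operatorname{cov}(y)$ is bounded. If in addition $u$ is a linear transform of independent standardized variables with bounded $\nu$th moments, (A1) holds for that $\nu$. If these variables are uniformly sub-Gaussian, (A2) holds. Condition (A3) is a stability requirement and involves no convergence of $\widehat D_k$.

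We call positive nonrandom numbers $R_k$ *lower loss levels* if $\max_kR_k/L_k=O_p(1)$. For example, all $R_k$ may equal the order of $\min_kL_k$. The approximation errors $\inf_{D,\beta}\|S_k(D)^{-1}\widetilde X\beta-\mu\|^2$, when positive, are lower loss levels for every choice of estimators.

**Theorem 3.1.** *Let $R_k$ be lower loss levels, let $\xi_n=\min_kR_k$, and suppose $\Delta=o_p(\xi_n)$. Then*

$$
\frac{L_{\widehat k}}{\min_kL_k}\to_p1
$$

*in each of the following cases:*

- *(a) (A1) and (A3) hold, and $\sum_kR_k^{-\nu/2}\to0$;*
- *(b) (A2) and (A3) hold, and $\xi_n/\log K\to\infty$;*
- *(c) (A2) holds, and $\xi_n/\log(nK)\to\infty$.*

*Moreover, under (A2) and (A3) alone there is $C=C(p,q,\kappa)$ such that, for all $n$ and $t>0$,*

$$
\sqrt{L_{\widehat k}}\le\min_k\sqrt{L_k}+\sqrt\Delta+C\sigma\sqrt{\log K+t} \tag{4}
$$

*with probability at least $1-e^{-t}-\mathbb P(\mathcal E^c)$.*

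Appendix B contains the proof. For fixed $K$, case (a) needs only two moments and $\xi_n\to\infty$. Case (c) allows candidate networks with large hubs and estimates arbitrarily close to a unit root.

**Remark 1.** Under (2), (A3) and $\|\widehat\Omega\|=O_p(1)$, the first term of (3) is $O_p(1)$ uniformly in $k$, since $\widetilde P_k$ has bounded rank and norm. Miao et al. assume that the second term is $o_p(\xi_n)$, so their conditions give $\Delta=o_p(\xi_n)$. The second term is $O_p(1)$ if $\|y\|^2=O_p(n)$ and $\max_k\|\partial\operatorname{vec}(\widehat D_k)/\partial y^T\|=O_p(n^{-1/2})$. Our results also show that this term, which is hard to compute, may be deleted. The condition on $\Delta$ is then automatic.

**Remark 2.** Assume (2) and $\|\mu\|^2=O(n)$. Let $\overline P_k$ be $\widetilde P_k$ evaluated at a nonrandom $D_k^*\in\mathcal D_k$, and let $R_k^*=\mathbb E\|\overline P_ky-\mu\|^2$. Since $R_k^*=\|\overline P_k\mu-\mu\|^2+O(1)$,

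$$
\big|\sqrt{L_k}-\sqrt{R_k^*}\big|\le\|\widetilde P_k-\overline P_k\|\,\|y\|+\|\overline P_ku\|+O(1).
$$

The variable $\|\overline P_ku\|$ has a bounded $\nu$th moment under (A1) and a sub-Gaussian tail under (A2). In cases (a) and (b) we may therefore take $R_k=R_k^*$ whenever

$$
n\xi_n^{-1}\max_k\|\widetilde P_k-\overline P_k\|^2=o_p(1).
$$

This is (1) with the norm squared. It is automatic if the estimators converge uniformly at rate $n^{-1/2}$.

Miao et al. assume (1) and $\sum_k(R_k^*)^{-G}\to0$ for some integer $G$, so case (a) with $\nu=2G$ contains their Theorem 3.1. In these comparisons we read their eigenvalue bounds as bounds on singular values and grant the moments that their proofs use. We also take the convergence of $\widehat D_k$ to be uniform in $k$.

Next suppose that the true matrix is a candidate, say $W_1=W^*$.

**Theorem 3.2.** *Let $R_2,\dots,R_K$ be lower loss levels for the other candidates, let $\xi_n^*=\min_{k\ge2}R_k$, and suppose $L_1+\Delta=o_p(\xi_n^*)$. Assume (a), (b) or (c) of Theorem 3.1, with $\xi_n^*$ in place of $\xi_n$ and the sum taken over $k\ge2$. Then $\mathbb P(\widehat k=1)\to1$.*

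This is also proved in Appendix B. By the bound in Remark 2, $L_1=O_p(1)$ when $\widehat D_1$ is $\sqrt n$-consistent, and $L_1=o_p(\xi_n^*)$ under the conditions of Miao et al. Their Theorem 3.2 thus holds without its assumption $\xi_n^*/\sqrt n\to\infty$.

## 4. Model Averaging of Spatial Weights Matrix

In an average, large errors of different candidates can cancel. The accuracy of $\widehat D_k$ then has an effect, which we measure through two more conditions.

**(A4)** $\|\mu\|^2=O(n)$ and $\max_kL_k=O_p(n)$.

**(A5)** $\max_k|\widehat D_k-D_k^*|=O_p(r_n)$ for some nonrandom $D_k^*$ and $r_n\in(0,1/2]$.

Under (2), (A1) and (A3), the second part of (A4) follows from the first. Under (A3), condition (A5) always holds with $r_n=1/2$, so it only records a rate when one is available. Define

$$
m_n=1+\frac{\log n}{\log(1/r_n)},\qquad
\tau_n=\min\Big\{K\log(2m_n),\ \sqrt{n\log(2m_n+K/\sqrt n)}\Big\}.
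$$

**Theorem 4.1.** *We have*

$$
\sqrt{L(\widehat w)}\le\min_{w\in\mathcal H}\sqrt{L(w)}+\sqrt\Delta+O_p(\sqrt{t_n}) \tag{5}
$$

*in each of the following cases:*

- *(a) (A2)–(A5) hold, and $t_n=\tau_n$;*
- *(b) (A1) with $\nu=2$ and (A3)–(A5) hold, and $t_n=Km_n$;*
- *(c) (A1) and (A3) hold, and $t_n=(\sum_k\overline R_k^{\,\nu/2})^{1/\nu}$ for nonrandom $\overline R_k$ with $\max_kL_k/\overline R_k=O_p(1)$;*
- *(d) (A2) holds, and $t_n=K\log(nK)$;*
- *(e) (A1) and (A3) hold, $K=2$, and $t_n=1$.*

*Consequently $L(\widehat w)/\min_wL(w)\to_p1$ whenever $(t_n+\Delta)/\min_wL(w)\to_p0$.*

Appendix C contains the proof. If $r_n\le n^{-a}$ for some $a>0$, then $m_n$ is bounded and $\tau_n$ has the order of

$$
\psi_n=\min\Big\{K,\ \sqrt{n\log(2+K/\sqrt n)}\Big\}.
$$

This is the convex aggregation rate of Tsybakov (2003) and Peng (2026), on the scale of our unnormalized loss. By (b), two moments suffice for this order when $K\le\sqrt n$. If nothing is known about the convergence of $\widehat D_k$, we still have $\tau_n=O(K\log\log n)$.

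**Remark 3.** Let $\widetilde\xi_n=\min_w\mathbb E\|\sum_kw_k\overline P_ky-\mu\|^2$. Miao et al. assume (1) with $\widetilde\xi_n$ in place of $\xi_n$, together with $K\widetilde\xi_n^{-2G}\sum_k(R_k^*)^G\to0$. Their Appendix D shows that losses and risks are then uniformly equivalent. Hence (c) with $\nu=2G$ and $\overline R_k=R_k^*$ contains their Theorem 4.1.

A single candidate with risk of order $n$ makes their condition require $\widetilde\xi_n/\sqrt n\to\infty$. By contrast, for fixed $K$, $r_n=n^{-1/2}$ and $\Delta=O_p(1)$, part (b) and the argument of Remark 2 need only $\widetilde\xi_n\to\infty$. Inequality (5) also applies when the true matrix is a candidate.

## 5. Sharpness of the Thresholds

All models in this section are SAR models

$$
y=\rho W^*y+x\beta+\varepsilon,\qquad \rho=\tfrac12,\quad\beta=\tfrac32,\quad\varepsilon\sim N(0,I_n),
$$

with a bounded regressor $x$. All weights matrices are nonnegative and row-normalized, with zero diagonal and column sums at most $5/2$. We write $\widehat\rho_k$ for $\widehat D_k$ and use (2). The first result applies to every way of choosing an index or a weight vector.

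**Theorem 5.1.** *Fix $a>0$ and $M\ge1$, and let $2\le K\le n^a$. For each statement below there are $c>0$, sets of $K$ candidates, and finite families $\mathcal P_n$ of true models such that the statement holds for large $n$ whenever*

$$
\min_{\mathbb P\in\mathcal P_n}\mathbb P(0.4\le\widehat\rho_k\le0.6\text{ for all }k)\to1. \tag{6}
$$

*(a) In every model $\min_kL_k\ge M\log K$, and every data-driven index $\check k$ satisfies*

$$
\max_{\mathbb P\in\mathcal P_n}\mathbb P\{L_{\check k}\ge(1+c)\min_kL_k\}\ge1/9 .
$$

*(b) In every model $W^*$ is a candidate and all other candidates have $L_k\ge c\log K$. Every $\check k$ satisfies $\max_{\mathbb P\in\mathcal P_n}\mathbb P(W_{\check k}\ne W^*)\ge1/4$.*

*(c) In every model $\min_wL(w)\ge M\psi_n$, and every data-driven $\check w\in\mathcal H$ satisfies*

$$
\max_{\mathbb P\in\mathcal P_n}\mathbb P\{L(\check w)\ge(1+c)\min_wL(w)\}\ge1/9 .
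$$

*The construction can be chosen so that (6) holds for the estimator of Zhu et al. (2020), computed over a given compact subset of $(-1,1)\times\mathbb R$ that contains $(\frac12,\frac32)$.*

The proof is in Appendix D. The next result shows that the factor $\log(2m_n)$ is also needed.

**Theorem 5.2.** *Fix $\alpha\in(0,1/2)$ and $M\ge1$. Let $3\le K\le n^{1/2-\alpha}$, and let $r_n\in(0,1/2]$ be such that $m_n\to\infty$. There are true models, candidates and estimators satisfying (A2)–(A4) and $\max_k|\widehat\rho_k-\rho|\le r_n$ for which*

$$
\min_wL(w)=\min_kL_k\ge MK\log(2m_n).
$$

*For some $c>0$ and all penalties with $\Delta=o_p(K\log m_n)$, they satisfy*

$$
\mathbb P\{L(\widehat w)\ge(1+c)\min_wL(w)\}\to1 .
$$

The proof is in Appendix E. The estimators constructed there are locally constant almost everywhere. The second term of (3) therefore vanishes, and the theorem covers that penalty if $\|\widehat\Omega\|=O_p(1)$.

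For example, take $K=3$ and $r_n=1/\log n$. The estimators are consistent, and the oracle loss in the construction has order $\log\log n$. Selection attains this loss asymptotically by Theorem 3.1, while averaging misses it by a constant factor. By Theorem 4.1(e), this cannot happen with two candidates.

## 6. Concluding Remarks

For $K$ at most polynomial in $n$, the worst-case threshold for optimal or consistent selection is $\log K$. For averaging it is $\psi_n$ under a polynomial estimation rate. Under slower rates, $\tau_n$ is the exact order for the Mallows criterion when $3\le K\le n^{1/2-\alpha}$. It is also exact when $K\ge n^{1/2+\alpha}$, because there $\tau_n\asymp\psi_n$.

Some questions remain open. For slow rates and $K=n^{1/2+o(1)}$, our bounds differ by a factor of order at most $\log\log n$. Theorem 5.2 uses specially constructed estimators, and it does not exclude a better weight rule. We do not claim that the logarithms in the bounds without (A3) are necessary. Finally, a user who keeps the derivative term of (3) must still bound it, as in Remark 1.

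## Appendix A. Three lemmas

Put $d=pq+q^2$. The letters $C$ and $c$ denote positive constants that do not depend on $n$ or $K$. We use the volume bound that a $\delta$-separated subset of a ball of radius $R$ in an $h$-dimensional normed space has at most $(1+2R/\delta)^h$ points.

**Lemma A.1.** *Let $\widehat w$ minimize $\widehat C$ over $\mathcal G\subset\mathcal H$. Suppose $Z,U\ge0$ satisfy*

$$
|\langle u,\widetilde\mu(w)-\mu\rangle|\le Z\sqrt{L(w)}+U\qquad\text{for all }w\in\mathcal G. \tag{7}
$$

*Then $\sqrt{L(\widehat w)}\le\sqrt{L(w)}+2Z+2\sqrt U+\sqrt\Delta$ for all $w\in\mathcal G$.*

*Proof.* Expanding $\widehat C(\widehat w)\le\widehat C(w)$ gives

$$
L(\widehat w)\le L(w)+2\langle u,\widetilde\mu(\widehat w)-\widetilde\mu(w)\rangle+\Delta. \tag{8}
$$

By (7), $(\sqrt{L(\widehat w)}-Z)^2\le(\sqrt{L(w)}+Z)^2+4U+\Delta$. Take square roots. ∎

Define $Z_k=|\langle u,\widetilde\mu_k-\mu\rangle|/\sqrt{L_k}$, with $0/0=0$. The next lemma is what removes (1).

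**Lemma A.2.** *Under (A1) and (A3), $\{\mathbb E(Z_k^\nu1_{\mathcal E})\}^{1/\nu}\le C\sigma$, where $C$ depends only on $p$, $q$ and $\kappa$.*

*Proof.* For $a=(i,j)$ let $F_a=I_{ji}\otimes W_k$, where $I_{ji}$ is the $q\times q$ matrix unit. Then

$$
v:=S_k(\widehat D_k)(\widetilde\mu_k-\mu)=\widetilde X\widetilde\beta_k-\mu+\sum_a\widehat d^{\,k}_aF_a\mu .
$$

Thus $v$ lies in the nonrandom space spanned by $\mu$, the vectors $F_a\mu$ and the columns of $\widetilde X$. Let $(v_l)$ be an orthonormal basis of this space. It has at most $d+1$ elements. On $\mathcal E$ we have $\|v\|\le(1+\kappa^2)\sqrt{L_k}$, so

$$
Z_k\le(1+\kappa^2)\sum_l\sup_{D\in\mathcal D_k}|\langle u,S_k(D)^{-1}v_l\rangle|. \tag{9}
$$

Let $\delta=1/(2q^2\kappa^2)$, and take a maximal $\delta$-separated subset of $\mathcal D_k$ in the norm $|\cdot|$. It has at most $(1+2\kappa/\delta)^{q^2}$ points. Fix one of them, $D_0$, and put $A=S_k(D_0)^{-1}$ and $B_a=AF_a$. Then $\|B_a\|\le\kappa^2$. For $|H|\le\delta$,

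$$
S_k(D_0+H)^{-1}=\sum_{j\ge0}\Big(\sum_aH_aB_a\Big)^jA .
$$

Consequently

$$
\sup_{|H|\le\delta}|\langle u,S_k(D_0+H)^{-1}v_l\rangle|\le\sum_{j\ge0}\delta^j\sum_{a_1,\dots,a_j}|\langle u,B_{a_1}\cdots B_{a_j}Av_l\rangle| .
$$

The vectors paired with $u$ on the right are nonrandom. By (A1) and Minkowski's inequality, the right side has $L^\nu$ norm at most $\sigma\kappa\sum_j(\delta q^2\kappa^2)^j=2\sigma\kappa$. Sum over $D_0$ and $l$ in (9). ∎

The last lemma is a routine combination of Warren's theorem with the random sampling argument of Dudley (1978), and we make no claim to it. Zhang and Kileel (2023) give related covering bounds.

**Lemma A.3.** *Assume (A2). Let $F:\mathbb R^h\to\mathbb R^{nq}$ be a nonrandom polynomial map of degree at most $m$, where $h,m\ge1$. For an absolute constant $C$ and every $t>0$, with probability at least $1-e^{-t}$,*

$$
|\langle u,F(x)\rangle|\le C\sigma\sqrt{h\log(2m)+t}\;\|F(x)\|\qquad\text{for all }x .
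$$

*Proof.* Let $T=\{F(x)/\|F(x)\|:F(x)\ne0\}$. Take $N$ points of $T$ at mutual distance at least $\delta\in(0,1]$, and put $z=h^{-1}\log N$.

Suppose $z\ge1$. A standard Gaussian linear form has opposite signs at two given points with probability equal to their angle divided by $\pi$. This is at least $\delta/\pi$. Draw $s=\lceil2\pi\delta^{-1}\log N\rceil$ independent forms, so that $h\le s\le8hz/\delta$. The expected number of pairs separated by no form is at most $\frac12N^2e^{-s\delta/\pi}<1$. Hence some $s$ polynomials of the form $\langle g,F(x)\rangle$ realize at least $N$ sign patterns in $\{-1,1\}^s$.

Warren (1968) showed that $s\ge h$ polynomials of degree at most $m$ in $h$ variables realize at most $(4ems/h)^h$ such patterns. Thus $e^z\le32emz/\delta$. Since $z\le e^{z/2}$,

$$
\log N\le2h\log(32em/\delta).
$$

This also holds if $z<1$.

Let $N(\delta)$ be the covering number of $T\cup\{0\}$, a set of diameter at most 2. Dudley's inequality (Vershynin, 2018, Theorem 8.1.6) gives

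$$
\sup_{v\in T}|\langle u,v\rangle|\le C\sigma\Big\{\int_0^1\sqrt{\log N(\delta)}\,d\delta+\sqrt{t+\log2}\Big\}
$$

with probability at least $1-e^{-t}$. The integral is at most $C\sqrt{h\log(2m)}$. ∎

## Appendix B. Proofs of Theorems 3.1 and 3.2

We first bound $Z_k$ in the three cases. In case (a), Lemma A.2 gives

$$
\mathbb E\Big\{1_{\mathcal E}\max_k(Z_k/\sqrt{R_k})^\nu\Big\}\le C\sum_kR_k^{-\nu/2}\to0 .
$$

In case (b), (A2) implies (A1) for every $\nu\ge2$, with $C\sigma\sqrt\nu$ in place of $\sigma$. Apply Lemma A.2 with $\nu=\max(2,\log K+t)$. Markov's inequality and a union bound yield

$$
\mathbb P\Big(\mathcal E\cap\Big\{\max_kZ_k>C\sigma\sqrt{\log K+t}\Big\}\Big)\le e^{-t}.
$$

Together with Lemma A.1 on the vertices of $\mathcal H$, this proves (4).

In case (c), the map

$$
(D,\beta)\mapsto\det S_k(D)\,\{S_k(D)^{-1}\widetilde X\beta-\mu\}
$$

extends by Cramer's rule to a polynomial map of degree at most $nq$ in $d$ variables. Lemma A.3 and a union bound give $\max_kZ_k^2=O_p(\log(nK))$.

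In each case $\max_kZ_k/\sqrt{R_k}=o_p(1)$, and so $\eta:=\max_kZ_k/\sqrt{L_k}=o_p(1)$. By (8),

$$
(1-2\eta)L_{\widehat k}\le(1+2\eta)\min_kL_k+\Delta .
$$

Since $\Delta/\min_kL_k=o_p(1)$, Theorem 3.1 follows.

For Theorem 3.2, the same bounds give $\eta':=\max_{k\ge2}Z_k/\sqrt{L_k}=o_p(1)$ and $Z_1^2=o_p(\xi_n^*)$. On the event $\{\widehat k\ne1,\ \eta'\le1/4\}$, inequality (8) implies

$$
\tfrac12\min_{k\ge2}L_k\le L_1+2Z_1\sqrt{L_1}+\Delta .
$$

The right side is $o_p(\xi_n^*)$, while $\xi_n^*/\min_{k\ge2}L_k=O_p(1)$. The probability of this event therefore tends to zero. ∎

## Appendix C. Proof of Theorem 4.1

For (a)–(d), by Lemma A.1 it suffices to prove (7) on $\mathcal H$ with $Z^2+U=O_p(t_n)$.

**Truncation for (a) and (b).** Fix $M$ and work on $\mathcal E\cap\{\max_k|\widehat D_k-D_k^*|\le Mr_n\}$. For large $M$ and $n$, this event has probability as close to one as we wish. Choose a maximal $(r_n/\kappa^2)$-separated subset $\mathcal N_k$ of $\{D\in\mathcal D_k:|D-D_k^*|\le Mr_n\}$. It has at most $J=(1+2M\kappa^2)^{q^2}$ points.

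Write $\widehat D_k=D_0+H$ with $D_0\in\mathcal N_k$ and $|H|\le r_n/\kappa^2$. Put $A=S_k(D_0)^{-1}$ and $T=A(H^T\otimes W_k)$. Then $\|T\|\le r_n$ and $(I-T)\widetilde\mu_k=A\widetilde X\widetilde\beta_k$. With $m=\lceil m_n\rceil$, define

$$
\mu_k^\circ=\sum_{j<m}T^jA\widetilde X\widetilde\beta_k=(I-T^m)\widetilde\mu_k,\qquad \mu^\circ(w)=\sum_kw_k\mu_k^\circ .
$$

Since $r_n^m\le1/n$, (A4) gives $\max_k\|\widetilde\mu_k-\mu_k^\circ\|=O_p(n^{-1/2})$. Also $\|u\|=O_p(\sqrt n)$. Hence

$$
U_0:=2\|u\|\max_k\|\widetilde\mu_k-\mu_k^\circ\|=O_p(1).
$$

Suppose that, on some set of weights,

$$
|\langle u,\mu^\circ(w)-\mu\rangle|\le Z\|\mu^\circ(w)-\mu\|. \tag{10}
$$

We may assume $Z\le\|u\|$. The triangle inequality then gives (7) on the same set with $U=U_0$.

**Proof of (a).** Let $1\le s\le K$. For fixed $D_0$, the vector $w_k\mu_k^\circ$ is a polynomial of degree at most $m$ in $(H,w_k\widetilde\beta_k)$. Suppose $w$ has at most $s$ nonzero entries. Then $\mu^\circ(w)-\mu$ lies in the image of one of at most $\binom KsJ^s$ nonrandom polynomial maps, each of degree at most $m$ in $sd$ variables. By Lemma A.3 and a union bound, (10) holds for all such $w$ with

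$$
Z^2=O_p\{s\log(2mK/s)\}.
$$

Taking $s=K$ gives the bound $K\log(2m_n)$.

For the second bound we use Maurey's sampling argument (see Nemirovski, 2000). Given the data and $w\in\mathcal H$, let $w'$ be the vector of relative frequencies of $s$ independent draws from $w$. Write $\mathbb E'$ for expectation over these draws. Then $\mathbb E'w'=w$ and $\mathbb E'L(w')\le L(w)+\max_kL_k/s$. Applying (7) to $w'$ and averaging,

$$
|\langle u,\widetilde\mu(w)-\mu\rangle|\le Z\sqrt{L(w)}+Z\sqrt{\max_kL_k/s}+U_0. \tag{11}
$$

Let $\lambda=\log(2m_n+K/\sqrt n)$. If $\lambda<n$, choose $s=\min\{K,\lceil\sqrt{n/\lambda}\rceil\}$. Then $s\le2\sqrt{n/\lambda}$ and $K/s\le1+e^\lambda\sqrt\lambda$, so $\log(2mK/s)\le C\lambda$. By (A4), $Z^2$ and the last two terms of (11) are all $O_p(\sqrt{n\lambda})$. If $\lambda\ge n$, take $Z=\|u\|$ and $U=0$ in (7).

**Proof of (b).** Fix $k$ and $D_0$, and let $\chi(z)=\det(I_q-zD_0^T)$. Each eigenvalue of $\chi(W_k)$ is a product of eigenvalues of $S_k(D_0)$, so $\chi(W_k)$ is invertible. Substitute $W_k$ for $z$ in the adjugate formula for $I_q-zD_0^T$. This shows that every $n\times n$ block of $A$ is $\chi(W_k)^{-1}$ times a polynomial in $W_k$ of degree below $q$.

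It follows that, for $j<m$, every block of $T^jA$ is $\chi(W_k)^{-m}$ times a polynomial in $W_k$ of degree below $mq$. Each of the $q$ blocks of $\mu_k^\circ$ thus lies in the span of the columns of the matrices $\chi(W_k)^{-m}W_k^lX$, $0\le l<mq$.

All vectors $\mu^\circ(w)-\mu$ therefore lie in one nonrandom space of dimension at most $1+KJpq^2m$. Let $Z$ be the length of the projection of $u$ onto it. Then (10) holds on $\mathcal H$, and $\mathbb EZ^2\le\sigma^2(1+KJpq^2m)$.

**Proof of (c).** By linearity in $w$, (7) holds with $Z=0$ and $U=\max_kZ_k\sqrt{L_k}$. Lemma A.2 gives $\mathbb E\{1_{\mathcal E}\max_kZ_k^\nu\overline R_k^{\,\nu/2}\}\le Ct_n^\nu$. Hence $U=O_p(t_n)$.

**Proof of (d).** Apply Lemma A.3 to

$$
(D_k,b_k)_{k\le K}\mapsto\Big\{\prod_k\det S_k(D_k)\Big\}\Big\{\sum_kS_k(D_k)^{-1}\widetilde Xb_k-\mu\Big\}.
$$

This is a polynomial map of degree at most $Knq$ in $Kd$ variables. Evaluating it at $(\widehat D_k,w_k\widetilde\beta_k)_k$ gives (7) with $U=0$ and $Z^2=O_p(K\log(nK))$.

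**Proof of (e).** Put $a=\widetilde\mu_1-\mu$ and $b=\widetilde\mu_2-\mu$. For $x,x'\in[0,1]$, let $v=xa+(1-x)b$ and $v'=x'a+(1-x')b$. Then

$$
(x-x')a=(1-x')v-(1-x)v',\qquad (x-x')b=xv'-x'v .
$$

With $Z=\max(Z_1,Z_2)$, it follows that

$$
|\langle u,v-v'\rangle|\le Z|x-x'|(\|a\|+\|b\|)\le Z(\|v\|+\|v'\|).
$$

Insert this in (8) and complete the square as in Lemma A.1. Since $Z=O_p(1)$ by Lemma A.2, (5) follows. ∎

## Appendix D. Proof of Theorem 5.1

**A family of networks.** The following construction serves both lower bounds. Let $m\ge0$ and $N=\lfloor(n-2)/(2m+3)\rfloor$. Form $N$ cells, each with units $\mathsf a_0,\mathsf b_0,\dots,\mathsf a_m,\mathsf b_m$ and a follower $\mathsf f$. Place the remaining units on a directed cycle. Let $x$ equal $1$ at each $\mathsf a_0$, $-1$ at each $\mathsf b_0$, and $0$ elsewhere.

Take $\omega\in\{-1,0,1\}$ and $\theta=(\theta_0,\dots,\theta_m)$, where $\theta_l\in\mathbb R^N$ and $\|\theta_l\|_\infty\le1/(m+1)$. In cell $i$, the rows of $W(\omega,\theta)$ are as follows.

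- $\mathsf a_0$ and $\mathsf b_0$ give weight one to each other.
- $\mathsf a_1$ gives $(1+\omega)/2$ to $\mathsf a_0$ and $(1-\omega)/2$ to $\mathsf b_0$. For $\mathsf b_1$ these weights are exchanged.
- For $l\ge2$, $\mathsf a_l$ gives weight one to $\mathsf a_{l-1}$, and $\mathsf b_l$ gives weight one to $\mathsf b_{l-1}$.
- For $0\le l\le m$, $\mathsf f$ gives $\frac12\{\frac1{m+1}+\theta_l(i)\}$ to $\mathsf a_l$ and $\frac12\{\frac1{m+1}-\theta_l(i)\}$ to $\mathsf b_l$.

Row sums are one and column sums are at most $5/2$. Hence $\|W\|\le\sqrt{5/2}$, and $\|(I-\varrho W)^{-1}\|\le20$ for $|\varrho|\le0.6$.

Suppose $W^*$ belongs to this family. In cell $i$ let $g_i=(y_{\mathsf a_0}-y_{\mathsf b_0})/2$. These variables are independent $N(1,2/9)$. Let $\bar g$ be their mean. For the candidate $W(\omega,\theta)$ with estimate $\varrho$, formula (2) gives $\widetilde\beta=(1+\varrho)\bar g$. The fitted values are

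$$
\pm\bar g\ \text{ at }\mathsf a_0,\mathsf b_0;\qquad
\pm\bar g\,\omega\varrho^l\ \text{ at }\mathsf a_l,\mathsf b_l\ (l\ge1);\qquad
\bar g\Big(\varrho\theta_0+\omega\sum_{l=1}^m\varrho^{l+1}\theta_l\Big)\ \text{ at the followers}, \tag{12}
$$

and zero on the cycle. The true mean has the same form with $\bar g=1$ and $\varrho=1/2$. The units $\mathsf a_0,\mathsf b_0$ contribute $Q=2N(\bar g-1)^2\sim\frac49\chi_1^2$ to every loss.

Let $\phi_0,\dots,\phi_{N-1}$ be the orthonormal cosine basis of $\mathbb R^N$. It satisfies $\|\phi_k\|_\infty\le\sqrt{2/N}$.

**The testing problem.** We embed in this family the usual testing argument for aggregation bounds (Tsybakov, 2003). Take $m=0$ and write $W(\theta)$ with $\theta=\theta_0$.

We may assume $K\le n/4$. Otherwise use $\lfloor n/4\rfloor$ candidates and fill the list with copies of $W(0)$. This changes $\log K$ and $\psi_n$ only by bounded factors.

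Let $1\le s\le K/2$, $h=\lfloor K/s\rfloor$ and $\delta^2=\frac14\log h$. Choose $s$ disjoint groups of $h$ indices in $\{1,\dots,K\}$. Let $j=(j_1,\dots,j_s)$ pick one index from each group. The candidates and the true matrices are

$$
W_k=W(s\delta\phi_k),\qquad W^*=W\Big(\gamma\phi_0+\delta\sum_{l=1}^s\phi_{j_l}\Big).
$$

We shall choose $s$ and $\gamma\ge0$ so that

$$
(\gamma+s\delta)\sqrt{2/N}\le c_0 \tag{13}
$$

for a prescribed small constant $c_0\le1$. All these matrices then belong to the family.

Only the conditional law of the followers depends on $\theta$. It is normal with unit variances, and $\theta$ enters its means through $\theta(i)g_i/2$. The Kullback–Leibler divergence between two models is therefore

$$
\tfrac18\,\mathbb Eg_1^2\,\|\theta-\theta'\|^2=\tfrac{11}{72}\|\theta-\theta'\|^2 .
$$

Changing one coordinate of $j$ gives divergence $\frac{11}{144}\log h$.

Let $j$ be uniformly distributed, and condition on all coordinates except $j_l$. For $h\ge3$, Fano's inequality shows that any estimator of $j_l$ errs with probability at least $1-\frac{11}{144}-\frac{\log2}{\log3}>\frac14$. For $h=2$, Pinsker's inequality also gives a bound above $\frac14$. Any estimator of $j$ thus makes at least $s/4$ errors on average. It follows that it makes at least $s/8$ errors with probability at least $1/8$.

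**From testing to loss.** Put $v_k(w)=\bar g\widehat\rho_ks\delta w_k$. By (12),

$$
L(w)=Q+\frac{\gamma^2}4+\sum_k\Big(v_k(w)-\frac\delta2\,1\{k\in\{j_1,\dots,j_s\}\}\Big)^2. \tag{14}
$$

By (6), $\max_k|\bar g\widehat\rho_k-\frac12|\le\frac19$ with probability tending to one. On this event, equal weights on $j_1,\dots,j_s$ make the sum in (14) at most $s\delta^2/81$.

Given any rule $\check w$, estimate $j_l$ by the index that maximizes $v_k(\check w)$ in group $l$. Each wrongly decoded group contributes at least $\delta^2/8$ to the sum. Also $\mathbb P(Q>4)<0.003$. Hence, for large $n$ and some $j$, with probability at least $1/9$,

$$
Q\le4,\qquad L(\check w)\ge Q+\frac{\gamma^2}4+\frac{s\delta^2}{64},\qquad \min_wL(w)\le Q+\frac{\gamma^2}4+\frac{s\delta^2}{81}.
$$

Since $s\delta^2\ge\frac14\log2$, the ratio of the two losses is then at least $1+c$, provided $\gamma^2\le Cs\delta^2$.

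**Choice of parameters.** For (a), take $s=1$ and $\gamma^2=4M\log K$. The comparison weight vector is then a vertex, so the last bound holds for $\min_kL_k$.

For (b), take $s=1$ and $\gamma=0$. Then $W^*=W_{j_1}$, and (14) gives $L_k\ge\delta^2/4$ for $k\ne j_1$. The testing bound gives an error probability of at least $1/4$. In both (a) and (b), (13) holds for large $n$.

For (c), let $\lambda=\log(2+K/\sqrt n)$. For a small $c_1\le1/4$, take

$$
\gamma^2=4M\psi_n,\qquad s=\min\{\lfloor K/2\rfloor,\ \lfloor c_1\sqrt{n/\lambda}\rfloor\}.
$$

If $s=\lfloor K/2\rfloor$, then $h\in\{2,3\}$, $s\delta^2\ge cK$ and $s\delta\le c_1\sqrt n$. Otherwise, for large $n$,

$$
\max(2,K/\sqrt n)\le h\le2e^\lambda\sqrt\lambda/c_1 ,
$$

so $\lambda/2\le\log h\le C\lambda\log(2/c_1)$ with $C$ absolute. This gives $s\delta^2\ge c\sqrt{n\lambda}$ and $s\delta\le Cc_1\sqrt{n\log(2/c_1)}$. In both cases $s\delta^2\ge c\psi_n$. Since $\gamma=o(\sqrt n)$, (13) holds for large $n$ if $c_1$ is small enough.

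**The least squares estimator satisfies (6).** For $q=1$, the estimator of Zhu et al. (2020) minimizes

$$
\big\|\{I+\varrho^2\operatorname{diag}(W_k^TW_k)\}^{-1}(I-\varrho W_k)^T\{(I-\varrho W_k)y-xb\}\big\|^2
$$

over $(\varrho,b)$. Each coordinate of this vector is a response minus its conditional mean given the other responses, computed under the working Gaussian model.

The at most four units on the cycle contribute $O_p(1)$. Each cell contributes a quadratic polynomial in its three errors. The coefficients are Lipschitz in $(\varrho,b)$ on the compact parameter set, and in the candidate and true values of $\theta(i)$. By (13), setting both values of $\theta$ to zero changes $N^{-1}$ times the objective by at most $Cc_0(1+\|\varepsilon\|^2/N)$. This bound is uniform in $k$, $j$ and $(\varrho,b)$.

After this change the cells are identically distributed, and the normalized objective converges uniformly in probability to a function $\Phi(\varrho,b)$. At each unit the true conditional mean minimizes the mean squared error. The follower alone therefore gives

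$$
\Phi(\varrho,b)-\Phi(\tfrac12,\tfrac32)\ge(\varrho-\tfrac12)^2\,\mathbb E\{(y_{\mathsf a_0}+y_{\mathsf b_0})/2\}^2=2(\varrho-\tfrac12)^2 .
$$

Outside $[0.4,0.6]$ this is at least $0.02$. Hence (6) holds if $c_0$ is small enough. ∎

## Appendix E. Proof of Theorem 5.2

We use the networks of Appendix D. The candidates come in pairs whose large errors cancel on averaging. The estimate $\widehat\rho_k$ decides in which of $m$ orthogonal directions the remainder points.

**Interpolation.** Put

$$
m=\lfloor\alpha(m_n-1)/14\rfloor,\qquad s=\lfloor(K-1)/2\rfloor,\qquad \delta=\sqrt{\log m}.
$$

Then $m\to\infty$, $m\le\log n$, $r_n^{-7m}\le n^{\alpha/2}$ and $s\delta^2\asymp K\log(2m_n)$.

Let $\varrho_j=\frac12+jr_n/(5m)$ for $1\le j\le m$. These nodes lie in $[0.5,0.6]$. Let $\ell_j$ be their Lagrange polynomials, of degree $m-1$. Since $(j-1)!\,(m-j)!\ge2^{1-m}(m-1)!$, every coefficient of $\ell_j$ is bounded in absolute value by

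$$
\frac{2^{m-1}(5m/r_n)^{m-1}}{(j-1)!\,(m-j)!}\le(20e/r_n)^m\le r_n^{-7m}.
$$

Define $p_j(z)=(z/\varrho_j)^2\ell_j(z)=\sum_{l=1}^mp_{jl}z^{l+1}$. Then $p_j(\varrho_i)=1\{i=j\}$ and $|p_{jl}|\le4n^{\alpha/2}$.

**Models and estimators.** For large $n$ we have $sm<N$. Label $sm$ of the vectors $\phi_1,\dots,\phi_{N-1}$ as $\phi_{hj}$, where $h\le s$ and $j\le m$. Set

$$
\theta_0^h=0,\qquad\theta_l^h=s\delta\sum_{j=1}^mp_{jl}\phi_{hj}\quad(1\le l\le m).
$$

Since $s\le n^{1/2-\alpha}$ and $N\ge cn/\log n$,

$$
\|\theta_l^h\|_\infty\le4s\delta mn^{\alpha/2}\sqrt{2/N}=o(1/m).
$$

The candidates are the $s$ pairs $W(1,\theta^h)$ and $W(-1,-\theta^h)$, together with $K-2s\ge1$ copies of $W(0,0)$. The true matrix is $W(0,\theta^*)$, where $\theta^*=(\gamma\phi_0,0,\dots,0)$ and $\gamma^2=4MK\log(2m_n)$. All these matrices belong to the family for large $n$.

Let $y_{\mathsf f}$ be the vector of follower responses, and put

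$$
\zeta_{hj}=\langle y_{\mathsf f},\phi_{hj}\rangle=\langle u_{\mathsf f},\phi_{hj}\rangle,\qquad \widehat j_h=\arg\max_j\zeta_{hj}.
$$

Both members of pair $h$ use the estimate $\varrho_{\widehat j_h}$, and $W(0,0)$ uses $1/2$. Then (A2)–(A4) hold and $\max_k|\widehat\rho_k-\rho|\le r_n$.

Let $\widetilde\mu_0$ be the fit of $W(0,0)$, and let $z(w)=\widetilde\mu(w)-\widetilde\mu_0$. By (12), $z(w)$ vanishes at all $\mathsf a_0,\mathsf b_0$, and its follower part is orthogonal to $\phi_0$. Hence $z(w)$ is orthogonal to $\widetilde\mu_0-\mu$. Therefore

$$
L(w)=Q+\gamma^2/4+\|z(w)\|^2, \tag{15}
$$

$$
\|y-\widetilde\mu(w)\|^2=\|y-\widetilde\mu_0\|^2+\|z(w)\|^2-2\langle u,z(w)\rangle. \tag{16}
$$

By (15), $\min_wL(w)=\min_kL_k=Q+MK\log(2m_n)$.

**A weight vector that fits the noise.** Let $w^\circ$ put weight $1/(2s)$ on each paired candidate. For $l\ge1$, the fits at $\mathsf a_l,\mathsf b_l$ cancel within each pair. By (12) and the interpolation property, $z(w^\circ)$ equals $\bar g\delta\sum_h\phi_{h\widehat j_h}$ on the followers and zero elsewhere.

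No unit gives weight to a follower. Thus $\zeta_{hj}$ is the sum of $\langle\varepsilon_{\mathsf f},\phi_{hj}\rangle$ and a centred variable independent of $\varepsilon_{\mathsf f}$. The first summands are independent standard normal variables. By Jensen's inequality,

$$
\mathbb E\max_j\zeta_{hj}\ge(1-o(1))\sqrt2\,\delta .
$$

Each maximum is a 20-Lipschitz function of $\varepsilon$. By the Gaussian Poincaré inequality, $\sum_h\max_j\zeta_{hj}$ has standard deviation at most $20s=o(s\delta)$. This sum therefore exceeds $1.2s\delta$ with probability tending to one. Since $\bar g\to_p1$, with probability tending to one,

$$
\|z(w^\circ)\|^2-2\langle u,z(w^\circ)\rangle=\bar g^2s\delta^2-2\bar g\delta\sum_h\max_j\zeta_{hj}\le-s\delta^2 .
$$

Now use $\widehat C(\widehat w)\le\widehat C(w^\circ)$, (16) and $\Delta=o_p(s\delta^2)$. With probability tending to one,

$$
\langle u,z(\widehat w)\rangle\ge s\delta^2/4. \tag{17}
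$$

**The resulting loss.** For each of the $m^s$ values of $(\widehat j_1,\dots,\widehat j_s)$, formula (12) places all $z(w)$ in a nonrandom space of dimension at most $2s$. Apply Lemma A.3 to these spaces, with degree one and $t=2s\log m$. With probability at least $1-m^{-s}$,

$$
\langle u,z(\widehat w)\rangle\le C\sqrt s\,\delta\,\|z(\widehat w)\| .
$$

Together with (17), this gives $\|z(\widehat w)\|^2\ge cs\delta^2$ with probability tending to one. Also $Q+\gamma^2/4\le Cs\delta^2$ with probability tending to one. The theorem follows from (15). ∎
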